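# Randomized Budget Management for Mixed-Criticality Systems: Clairvoyant Service Levels up to an Order-Optimal Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic mixed-criticality model of Gu and Easwaran, high-criticality tasks share one low-mode budget $\beta U_H$, and low-criticality tasks always keep a fraction $\alpha$ of their service. Their schedulability test trades $\alpha$ against $\beta$. We show that randomization nearly removes this trade-off when the high-criticality tasks are many and small. The setting is implicit-deadline sporadic tasks on one processor that allows fluid sharing.

Even a clairvoyant scheduler needs $U_L+\beta U_H\le1$ and $\alpha U_L+U_H\le1$. Let $u$ be the vector of high-criticality utilizations and let $p\le e^{-2}$. We identify a quantity $\Delta\le\|u\|_2\sqrt{\ln(1/p)}$ such that a margin of $O(\Delta)$ in both inequalities suffices for EDF with random virtual deadlines. This scheduler meets all high-criticality deadlines and the minimum service in every run. For any split of the shared budget chosen independently of its draws, it never switches mode, with probability at least $1-p$. For every $u$ and fixed $\beta\in(0,1)$, a margin of $\Omega(\Delta)$ is necessary in the worst case over the other task parameters, and deterministic schedulers need $\Omega(U_H)$. For job sequences independent of the draws, we also prove per-instant guarantees based on average demand, and give a variant that needs no budget at all.

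## I. Introduction

A mixed-criticality (MC) system runs functions of different importance on one platform. In Vestal's model [2], each high-critical (HC) task has two execution time estimates. The smaller one acts as a budget. When a job exhausts it, the system moves from the low-critical (LC) mode to the HC mode, and LC tasks lose service.

Gu and Easwaran [1] replaced these individual budgets by a shared one. Let $U_H$ and $U_L$ be the worst-case utilizations of the HC and LC tasks. In their **dynamic model**, LC tasks are fully served while the largest execution times observed for the HC tasks amount to a utilization of at most $\beta U_H$. Afterwards LC tasks keep a fraction $\alpha$ of their service. Their scheduler, MEBA with EDF-UVD, provides these guarantees if

$$(1-\alpha)(1-\beta)\ \ge\ \frac{U_H+U_L-1}{U_HU_L}.\tag{1}$$

A clairvoyant scheduler, which knows execution times in advance, needs only

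$$U_L+\beta U_H\le1\qquad\text{and}\qquad\alpha U_L+U_H\le1.\tag{2}$$

The gap can be wide. For $U_H=0.9$ and $U_L=0.6$, test (1) allows at most $\beta=2/27$, and then forces $\alpha=0$. Conditions (2) allow $\beta=4/9$ and $\alpha=1/6$ together.

**Motivation.** The purpose of the dynamic model is to postpone the mode-switch, and [1] proves MEBA optimal against fixed per-task budgets. We ask what is possible when all online schedulers are allowed, including randomized ones. We also take up two directions proposed in [1]: basing the switch on sums of execution times instead of maxima, and exploiting probabilistic execution times.

A shared budget bounds the total HC demand, but does not say which jobs are long. A deterministic scheduler can be made to meet the long jobs first. A scheduler that serves jobs in random order sees a representative sample, so it releases unused reservations at a steady rate. The challenge is to obtain this effect for sporadic releases and arbitrary period ratios, without leaving any HC deadline to chance.

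**Contributions.** All results concern two criticality levels, implicit deadlines and one processor with fluid sharing. The parameter $k\ge2$ sets a failure probability of order $e^{-k}$, and $\Delta_k\le\sqrt k\,\|u\|_2$ is given in Definition 3.

**1) Scheduling policy EDF-RVD (Section III):** Each small HC task draws its virtual deadline once, offline. HC deadlines and the minimum LC service hold in every run.

**2) Schedulability test (Section IV):** Suppose (2) holds with margin $c_1\Delta_k$, for an absolute constant $c_1$. For any fixed split of the budget, with probability at least $1-4e^{-k}$, no job sequence that respects the split ever causes a mode-switch (Theorem 1).

**3) Mode-switch governed by average demand (Section IV):** With the same margin, a per-instant guarantee holds when only the backward time averages of the HC demand fit the budget. For independent random execution times, only the means have to fit. Here the job sequence must not depend on the draws (Theorem 2).

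**4) Service levels without budgets (Section V):** With $n$ HC tasks and $k\ge\ln n$, a variant of EDF-RVD follows the actual HC utilization of any fixed job sequence. At each instant, with probability at least $1-e^{-k}$, it exceeds that utilization by only $O(\Delta_k\sqrt{\ln n})$. It needs that much spare capacity above $U_H$ (Theorem 3).

**5) Matching lower bound (Section VI):** For every utilization vector and fixed $\beta\in(0,1)$, the margin in Theorem 1 has optimal order in the worst case over periods and LC tasks. Deterministic schedulers need margin $\Omega(U_H)$, however small the tasks are (Theorem 4).

## II. Related Work

EDF-VD [3] shortens all HC deadlines by a common factor and has speedup factor $4/3$ in Vestal's dual-criticality model. Ekberg and Yi [4] introduced per-task virtual deadlines with one demand test per mode, and Easwaran [5] refined the analysis. We use this framework. Those methods tune deadlines to known per-task budgets, which the dynamic model does not supply.

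Work on better support for LC tasks falls into two groups.

**1)** The first group is deterministic. It reserves degraded service [6], lowers service as individual tasks overrun [7], or pools budgets at runtime [1], [8]. The closest work is [1], from which we take the model and the division of each LC job into two parts.

**2)** The second group uses probabilistic information about execution times [9]–[12]. Alahmad and Gopalakrishnan [12] also use randomized policies, for finite job sets with known distributions. Our scheduler is given no distribution, and Theorems 1 and 3 assume none.

Semi-clairvoyant scheduling [13] gains capacity by having jobs announce their behavior on arrival. We assume no such announcement.

Several of our tools come from other areas. Random offsets spread congestion in packet routing [14]. Learning from a random prefix gives square-root losses in online allocation [15], [16]. The estimator in Section V is a shrunken Horvitz–Thompson estimator [17]. The quantity $\Delta_k$ is a form of the one that governs tails of random signed sums [18]. We know of no earlier result that approaches (2) in the dynamic model.

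## III. Dynamic MC Task and Scheduling Model

### A. Task model

A task $\tau_i$ has a minimum release separation $T_i$, which is also its relative deadline. It has a worst-case execution time (WCET) $C_i>0$ and utilization $u_i=C_i/T_i$. The HC tasks are $\tau_1,\dots,\tau_n$, and $u=(u_1,\dots,u_n)$. Each LC task has a service level $\alpha_i\in[0,1]$, and $\alpha U_L=\sum_{\text{LC}}\alpha_iu_i$. Our $\alpha,\beta$ are the $\alpha^*,\beta^*$ of [1].

A job $j$ of task $\tau_i$ has release time $r_j\ge0$, deadline $d_j=r_j+T_i$ and execution time $e_j\le C_i$. We write $x_j=e_j/T_i$. In any expression about a job $j$, the index $i$ denotes its task. The *actual HC utilization* at time $t$ is

$$U(t)=\sum_{\text{HC jobs }j:\ r_j\le t<d_j}x_j .$$

The processor is preemptive and may be shared at rates summing to at most $1$, as in fluid MC scheduling [19]. An online scheduler learns $r_j$ at release and $e_j$ at completion. A randomized scheduler is a probability distribution over deterministic online schedulers.

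**Definition 1 (Safe scheduler).** A scheduler is *safe* if, for every job sequence and every outcome of its draws:

1. every HC job completes by its deadline;
2. every job of an LC task $\tau_i$ receives a budget of at least $\alpha_iC_i$ by its deadline.

An LC job is *degraded* if it is incomplete at its deadline.

**Definition 2 (Budget split).** A *split* is a vector $(B_1,\dots,B_n)$ with $0\le B_i\le C_i$ and $\sum_iB_i/T_i\le\beta U_H$. A job sequence *conforms* to it if every job of each HC task $\tau_i$ needs at most $B_i$.

The scheduler is not told the split. As in [1], the aim is to degrade no LC job on conforming sequences.

### B. The margin

The *margin* of a system is

$$\varepsilon=1-\max\{U_L+\beta U_H,\ \alpha U_L+U_H\}.$$

**Definition 3.** For $k\ge1$, let $\lambda>0$ be the unique solution of $\sum_{i=1}^n\min\{\lambda u_i,\lambda^2u_i^2\}=k$. Define

$$\Delta_k=\frac k\lambda=\sum_{i=1}^n\min\{u_i,\lambda u_i^2\}.$$

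We write $\Delta$ when $k$ is clear. For equal HC utilizations, $\Delta_k=U_H\min\{1,\sqrt{k/n}\}$.

**Lemma 1.** The following hold.

- (a) $\sum_{i:\lambda u_i\le1}u_i^2\le\Delta_k^2/k$.
- (b) $\Delta_k\le\sqrt k\,\|u\|_2$, and $\Delta_k=U_H$ for all large $k$.
- (c) $\Delta_k\le\Delta_{ak}\le a\Delta_k$ for $a\ge1$.
- (d) $U_H\le2\sqrt n\,\Delta_k$.

*Proof.* The sum in (a) is at most $\Delta/\lambda=\Delta^2/k$. For (b), $\Delta\le\lambda\|u\|_2^2=k\|u\|_2^2/\Delta$, and for large $k$ every $\lambda u_i$ exceeds $1$. For (c), $\lambda$ increases with $k$, so $\Delta_k$ is nondecreasing and $\Delta_k/k$ decreases. For (d), tasks with $\lambda u_i>1$ have total utilization at most $\Delta$. The others total at most $\sqrt n\,\Delta$, by (a) and Cauchy–Schwarz. ∎

### C. EDF-RVD scheduling strategy

An informal example shows the idea.

**Example 1.** Take many HC tasks with $T_i=1$ and $C_i=0.9/n$, released together. Add an LC task with a short period, $U_L=0.6$ and $\alpha=0$. Suppose 40% of the HC jobs need their WCET and the rest need almost nothing. While the LC task is fully served, HC jobs run at rate $0.4$.

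If the long jobs come first, the outstanding WCET at time $t$ is $0.9-0.4t$. This equals the remaining time at $t=1/6$, so LC service must stop there. In a random order, $0.4t$ units of work complete jobs whose WCETs total about $t$. The outstanding WCET is then about $0.9-t$, and no switch is needed.

We now define Earliest Deadline First with Random Virtual Deadlines (EDF-RVD). Fix $k\ge2$, and put $\theta_i=\lambda u_i$ and $\gamma_i=4\theta_i$. An HC task is *light* if $\gamma_i\le1$ and *heavy* otherwise. Write $U_{\rm light}$ and $U_{\rm heavy}$ for the two total utilizations. Definition 3 gives

$$U_{\rm heavy}+\sum_{\rm light}\gamma_iu_i\le4\Delta.\tag{3}$$

**Offline.**

1. Reserve rate $u_i$ for each heavy HC task and rate $\alpha_iu_i$ for each LC task. The remaining rate $\rho=1-\alpha U_L-U_{\rm heavy}$ serves a single queue.
2. For each light task, draw $V_i$ independently and uniformly from $[\theta_i,1-\theta_i]$. Repeat the whole draw until

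$$\sum_{\rm light}C_i\left\lfloor\frac\ell{T_i}+V_i\right\rfloor\le\rho\,\ell\qquad\text{for all }\ell>0.\tag{4}$$

**Runtime.**

1. A light HC job enters the queue with virtual deadline $v_j=r_j+V_iT_i$. It is *overdue* while it is incomplete at or after $v_j$.
2. An LC job places an *optional part* of size $(1-\alpha_i)C_i$ in the queue, with virtual deadline $d_j$. Any remainder is discarded at $d_j$. Budget that an LC job does not need is idled away.
3. If there are overdue jobs, the queue serves the one with the earliest real deadline. Otherwise it serves the item with the earliest virtual deadline.

The system is in the **HC mode** at $t$ if a job is overdue at $t$, or an unfinished optional part is discarded at $t$. Otherwise it is in the **LC mode**. Thus an LC job whose deadline falls in the LC mode receives its full budget. Returning to the LC mode does not require an idle instant.

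**Lemma 2 (Safety).** With any draw that satisfies (4), EDF-RVD is safe.

*Proof.* The reservations cover the heavy tasks and the minimum LC service. Treat the part of a light job that remains at $v_j$ as a new job released at $v_j$. These new jobs come from sporadic tasks with separation $T_i$, WCET $C_i$ and relative deadline $(1-V_i)T_i$. They have top priority and run under EDF at rate $\rho$.

EDF meets all deadlines of such tasks if the demand released and due within any interval of length $\ell$ is at most $\rho\ell$ [20]. This is condition (4). ∎

Let $D(s,t)$ be the total execution time of the light HC jobs with $r_j\ge s$ and $v_j\le t$.

**Lemma 3 (Mode-switch condition).** Suppose the system is in the HC mode at $t$. Then there is $s<t$ such that, throughout $[s,t)$, the queue is busy with items released at or after $s$ whose virtual deadlines are at most $t$. Moreover,

$$D(s,t)>(\beta U_H+\varepsilon-U_{\rm heavy})(t-s).\tag{5}$$

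*Proof.* Let $\mathcal J$ be the set of items with virtual deadline at most $t$. One of them is pending from its release until $t$ and is unfinished at $t$. Let $s$ be the earliest time such that some item of $\mathcal J$ is pending at every instant of $[s,t)$. By this choice, every item of $\mathcal J$ pending in $[s,t)$ was released at or after $s$. In that interval the queue serves an overdue job or an item of earliest virtual deadline, and both belong to $\mathcal J$.

These items therefore have total size greater than $\rho(t-s)$. Optional parts account for at most $(1-\alpha)U_L(t-s)$. Finally, $\rho-(1-\alpha)U_L=1-U_L-U_{\rm heavy}\ge\beta U_H+\varepsilon-U_{\rm heavy}$. ∎

**Complexity of EDF-RVD:** Condition (4) is the usual EDF demand test. When $\varepsilon>0$, only $\ell\le\sum_{\rm light}C_i/\varepsilon$ needs checking. Each queue event takes logarithmic time, and each light job needs one extra timer. If $\alpha=0$ and no task is heavy, no fluid sharing is used.

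## IV. Schedulability Test

Let $c_0$ be the absolute constant of Lemma 4 in the Appendix, and put $c_1=c_0+7$.

**Theorem 1.** Let $k\ge2$ and suppose

$$\max\{U_L+\beta U_H,\ \alpha U_L+U_H\}\ \le\ 1-c_1\Delta_k.\tag{6}$$

Then each draw passes (4) with probability greater than $1/2$, and EDF-RVD is safe. For every fixed split, with probability at least $1-4e^{-k}$, the system stays in the LC mode at all times on every job sequence that conforms to the split.

*Proof.* First consider one draw, not conditioned on (4). Let $W_i=V_i$ for all light tasks, or $W_i=1-V_i$ for all light tasks. Since $1/(1-2\theta_i)\le1+\gamma_i$, in both cases

$$\Pr[W_i\le y]\le(1+\gamma_i)(y-\theta_i)^+\qquad(0\le y<1).\tag{7}$$

Fix numbers $0\le a_i\le u_i$. Lemma 4 and Lemma 1(a) show that, with probability at least $1-2e^{-k}$, for all $\ell>0$,

$$\frac1\ell\sum_{\rm light}a_iT_i\left\lfloor\frac\ell{T_i}+1-W_i\right\rfloor\le\sum_{\rm light}(a_i+\gamma_iu_i)+(c_0+2)\Delta.\tag{8}$$

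Take $a_i=u_i$ and $W_i=1-V_i$. By (3), the right side is at most $U_{\rm light}+\varepsilon\le\rho$. Hence (4) holds with probability at least $1-2e^{-2}>1/2$. Safety follows from Lemma 2. Conditioning on (4) at most doubles the probability of any event.

Next take $a_i=B_i/T_i$ and $W_i=V_i$. On every conforming sequence, the left side of (8) bounds $D(s,s+\ell)/\ell$ for every $s$. By (3), the right side is at most $\beta U_H+\varepsilon-U_{\rm heavy}$. So (8) rules out (5) for all intervals at once, and Lemma 3 excludes the HC mode. After conditioning, (8) fails with probability at most $4e^{-k}$. ∎

The bound does not depend on the periods or on the lifetime of the system. Only the split must be independent of the draw. Release times, and execution times within the split, may be chosen with full knowledge of it.

A split bounds the largest job of each task. The next theorem shows that the same scheduler responds to average demand, so every task may reach its WCET from time to time.

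**Theorem 2.** Assume (6) with $k\ge2$. Fix the release times. Let the HC execution times be independent random variables, possibly constant, that are independent of the draw. Let $t$ be a time such that

$$\int_s^t\mathbb E\,U(t')\,dt'\le\beta U_H(t-s)\qquad\text{for all }s<t.$$

Then the system is in the HC mode at $t$ with probability at most $6e^{-k}$.

*Proof.* We use the unconditioned draw and double the probability at the end. Call a light job *past* if $d_j\le t$ and *current* if $r_j<t<d_j$. Only such jobs contribute to $D(s,t)$.

*Past jobs.* Number them by increasing $\ell_j=t-r_j$, and put $\zeta_j=(e_j-\mathbb Ee_j)/\ell_j$. The $m$-th latest past job of $\tau_i$ has $\ell_j\ge mT_i$, so its $\zeta_j$ lies in an interval of length $u_i/m$. By Lemma 1(a), the squares of these lengths sum to at most $2\Delta^2/k$.

By Hoeffding's maximal inequality, all partial sums of the $\zeta_j$ lie in $[-\Delta,\Delta]$, except with probability $2e^{-k}$. In that case, with $\ell_0=0$,

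$$\sum_{j\le m}(e_j-\mathbb Ee_j)=\sum_{j\le m}(\ell_j-\ell_{j-1})(\zeta_j+\dots+\zeta_m)\le2\Delta\ell_m .$$

So, for every $s$, the past jobs in $D(s,t)$ exceed their mean total by at most $2\Delta(t-s)$. That mean total is at most their contribution to $\int_s^t\mathbb EU$.

*Current jobs.* Put $z_j=(t-r_j)/T_i$ and

$$Y_j=\frac{x_j\mathbf 1[V_i\le z_j]}{z_j}-(1+\gamma_i)\,\mathbb Ex_j .$$

These variables are independent, because each task has at most one current job. If $z_j\le\theta_i$, the indicator vanishes almost surely. Otherwise $e^{\lambda x_j/z_j}-1\le\lambda x_j/(z_j-\theta_i)$. In both cases (7) gives $\mathbb Ee^{\lambda Y_j}\le1$.

Apply Ville's inequality with the jobs ordered by release time. Except with probability $e^{-k}$, we have $\sum_{j:r_j\le t'}Y_j\le k/\lambda=\Delta$ for all $t'$.

Now spread each current job's contribution to $D(s,t)$ evenly over $[r_j,t]$. Its density there is $x_j\mathbf 1[V_i\le z_j]/z_j$. The total density at any $t'\in[s,t]$ is thus at most

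$$\sum_{\text{current }j:\ r_j\le t'}\mathbb Ex_j+\sum_{\rm light}\gamma_iu_i+\Delta .$$

Adding the two parts, except with probability $3e^{-k}$, for all $s<t$,

$$D(s,t)\le\int_s^t\mathbb EU+\Big(\sum_{\rm light}\gamma_iu_i+3\Delta\Big)(t-s).$$

By (3) and $\varepsilon\ge7\Delta$, this rules out (5). ∎

Replacing $k$ by $k+2$ brings the failure probability in both theorems below $e^{-k}$. By Lemma 1(c), this at most doubles the required margin.

## V. Determination of System Service Levels

Under (6), $\alpha$ and $\beta$ can be maximized separately. We can also let the service level follow the workload at runtime, so that neither has to be chosen. A clairvoyant fluid scheduler gives the HC tasks rate $U(t)$. The next theorem approaches this rate online.

**Theorem 3.** There is an absolute constant $c_2$ with the following property. Let $n\ge2$, $k\ge\max\{2,\ln n\}$ and $\epsilon=c_2\Delta_k\sqrt{\ln n}$, and suppose $U_H+\epsilon\le1$. Then there is a randomized online scheduler for the HC tasks whose total rate $h(t)$ satisfies:

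1. In every run, all HC deadlines are met and $h(t)\le U_H+\epsilon$ at all times.
2. For every fixed job sequence and every $t$, $\ \Pr[h(t)>U(t)+\epsilon]\le e^{-k}$.

*Proof.* We modify EDF-RVD so that the queue rate follows an estimate of $U(t)$.

*Parameters.* Put

$$\Lambda=8+4\ln(1+n^2),\qquad\eta=\sqrt\Lambda\,\Delta,\qquad\mu=k/\eta=\lambda/\sqrt\Lambda .$$

Redefine $\theta_i=\mu u_i+1/n$ and $\gamma_i=\Lambda\theta_i$. As before, a task is light if $\gamma_i\le1$. Light tasks have $\lambda u_i\le1$. Choose $c_2$ so that $(c_0+54)\eta\le\epsilon$ for all $n\ge2$.

We have $\min\{1,\gamma_i\}\le\sqrt\Lambda\min\{1,\lambda u_i\}+\Lambda/n$. Lemma 1(d) and $\Lambda\le9n$ then give

$$U_{\rm heavy}+\sum_{\rm light}\gamma_iu_i\le\eta+\Lambda U_H/n\le7\eta.\tag{9}$$

Heavy tasks receive their fixed rates, which proves the theorem if no task is light. Otherwise $n\ge\Lambda\ge8$, and Lemma 1(d) gives $U_H/n\le\eta$.

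*The draw.* The queue now holds only light HC jobs, and $\rho=U_{\rm light}+(c_0+40)\eta$. Let $V_i=\psi_i(\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]$, and

$$\psi_i(\xi)=\frac{\xi+4\theta_i+4\theta_i\ln(1+\xi/\theta_i^2)}{1+\gamma_i}.$$

Let $F_i$ be the distribution function of $V_i$. We have $V_i\ge2\theta_i>1/n$. The numerator above is at most $\xi+\gamma_i-4\theta_i$, so

$$1-V_i\ge\theta_i+\frac{1-\xi_i}{1+\gamma_i}.$$

Thus $W_i=1-V_i$ satisfies (7). Apply Lemma 4 with $\mu$ in place of $\lambda$. With probability greater than $1/2$, the left side of (4) is at most $(U_{\rm light}+(c_0+9)\eta)\ell$ for all $\ell$. We redraw until (4) holds.

*The scheduler.* Put $z_j(t)=(t-r_j)/T_i$ and

$$\hat U(t)=\sum_{\text{light }j:\ v_j\le t<d_j}\frac{x_j}{F_i(z_j(t))+\theta_i},\qquad b(t)=\min\{\rho,\ \hat U(t)+40\eta\}.$$

The queue keeps its priority rule. It runs at rate $\rho$ when a job is overdue, and at rate $b(t)$ otherwise. When no job is overdue, all jobs in the sum have completed, so the scheduler knows $b(t)$. The proof of Lemma 2 applies unchanged and gives claim 1.

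*A good event.* For claim 2, use the unconditioned draw. Lemma 5 in the Appendix provides a deterministic function $\tilde U$ with $0\le\tilde U\le U_{\rm light}$. Call a time $t'$ *bad* if $\hat U(t')<\tilde U(t')-7\eta$. Let

$$\mathcal L=\{aT_i/n^2:\ \tau_i\text{ light},\ a\in\mathbb Z,\ n\le a\le n^3\}.$$

Consider the event that all of the following hold:

- (i) $\hat U(t)\le U(t)+7\eta$.
- (ii) For each $\ell'\in\mathcal L$, the bad times in $[t-\ell',t]$ have measure at most $\ell'/n$.
- (iii) For each $\ell'\in\mathcal L$, $\ D(t-\ell',t)\le\int_{t-\ell'}^t\tilde U+21\eta\ell'$.

We have $|\mathcal L|\le n^4$. By Lemma 5, with Markov's inequality for (ii), this event fails with probability at most $(1+n^5+n^4)e^{-7k}\le e^{-k}/2$. After conditioning on (4), it fails with probability at most $e^{-k}$.

*No job is overdue on the good event.* Suppose one is overdue at $t$. The first assertion of Lemma 3 does not depend on the queue rate, so it gives a busy interval $[s,t)$. Let $T$ be the largest period among the jobs counted in $D(s,t)$. Since $V_i>1/n$, we have $t-s\ge T/n$. Put $\ell=\min\{t-s,nT\}$, and choose $\ell'\in\mathcal L$ with $0\le\ell'-\ell\le\ell'/n$.

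The queue does at least $\int_{t-\ell}^tb$ work in $[t-\ell,t)$. Work on jobs released before $t-\ell$ occurs only if $\ell=nT$. All deadlines are met, so each task has at most one such job. These jobs total at most $U_HT=U_H\ell/n\le\eta\ell'$. By (iii),

$$\int_{t-\ell}^tb\ \le\ D(t-\ell',t)+\eta\ell'\ \le\int_{t-\ell'}^t\tilde U+22\eta\ell'.$$

At times that are not bad, $b\ge\tilde U+33\eta$. By (ii), such times in $[t-\ell,t]$ cover all but $2\ell'/n$ of $[t-\ell',t]$. Since $n\ge8$,

$$\int_{t-\ell}^tb\ \ge\int_{t-\ell'}^t\tilde U-\frac{2U_H\ell'}n+\frac34\cdot33\eta\ell'\ >\int_{t-\ell'}^t\tilde U+22\eta\ell'.$$

This is a contradiction. So the queue rate at $t$ is $b(t)$, and (i) and (9) give $h(t)\le U(t)+54\eta$. ∎

**Budget allocation for LC tasks.** Give each LC task the rate $u_i\min\{1,(1-h(t))/U_L\}$. Its service level is then always at least $\min\{1,(1-U_H-\epsilon)/U_L\}$. At each instant, with probability at least $1-e^{-k}$, it is at least $\min\{1,(1-U(t)-\epsilon)/U_L\}$. The execution times may be correlated in any way, provided the job sequence is independent of the draw.

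## VI. Evaluation

Our evaluation is analytical. We compare EDF-RVD with all safe online schedulers, and then derive its mode-switch probability and speedup.

### A. Margin needed by any scheduler

**Theorem 4.** Fix HC utilizations $u$, a level $\beta\in(0,1)$ and $k\ge2$. Put $g=\beta(1-\beta)/(2-\beta)$, and let

$$0\le\varepsilon\le\min\{1-U_H,\ g\Delta_k/216\}.$$

There is a system with these HC utilizations and with $U_L+\beta U_H=\alpha U_L+U_H=1-\varepsilon$ that has the following property. For every safe randomized scheduler, there is a fixed job sequence, conforming to some split, on which an LC job is degraded with probability greater than $e^{-k}$.

*Proof.* All HC tasks have period $1$ and release one job at time $0$. There is one LC task, with $U_L$ and $\alpha$ determined by the two equalities. Its period is $1/N$, where $N=\lfloor216/(g\Delta)\rfloor+1$. It releases $N$ jobs in $[0,1)$, each needing its WCET.

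Choose independent uniform signs $\omega_i\in\{-1,+1\}$, and give HC job $i$ the execution time $(\beta+g\omega_i)u_i$. This lies in $(0,u_i]$. The sequence conforms to a split whenever $\sum_i\omega_iu_i\le0$.

Fix a deterministic safe scheduler. Let $A(t)$ be the HC work done by time $t$. Let $R(t)$ be the total WCET of completed HC jobs plus the work done on incomplete ones. Define $\Phi(t)=A(t)-\beta R(t)$.

*Full service keeps $\Phi$ small.* Suppose no LC job is degraded, and let $t\in[0,1]$ be a multiple of $1/N$. Then $A(t)\le(\beta U_H+\varepsilon)t$. The scheduler cannot exclude that every incomplete HC job needs its WCET. Safety therefore requires

$$U_H-R(t)\le(1-\alpha U_L)(1-t)=(U_H+\varepsilon)(1-t).$$

Together these give $\Phi(t)\le\varepsilon$. The function $R$ is nondecreasing, and $A$ grows at rate at most $1$. So throughout $[0,1]$,

$$\Phi\le\varepsilon+1/N<g\Delta/108.\tag{10}$$

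*$\Phi$ dominates a random walk.* Say that job $i$ is *tested* when it has executed for $(\beta-g)u_i$. This is the moment its sign becomes known. Every job is tested by time $1$. List the jobs in order of testing as $\pi(1),\dots,\pi(n)$, breaking ties by index. Then $\pi(m)$ is determined by the signs earlier in the list. Put $S_m=\sum_{l\le m}\omega_{\pi(l)}u_{\pi(l)}$.

Since $(1-\beta)(\beta-g)=g$, the contribution of job $i$ to $\Phi$ rises from $0$ to $gu_i$ before its test. Afterwards it equals $-gu_i$ if $\omega_i=-1$, and is at least $gu_i$ if $\omega_i=+1$. The left limit of $\Phi$ at the $m$-th test is therefore at least $g(S_{m-1}+u_{\pi(m)})$.

By Lemma 6 in the Appendix, with probability greater than $e^{-k}$,

$$S_n\le0\qquad\text{and}\qquad\max_m\,(S_{m-1}+u_{\pi(m)})\ge\Delta/108.\tag{11}$$

In this event the sequence conforms and (10) fails, so an LC job is degraded. Averaging over the draws of a randomized scheduler yields one conforming sign vector with the stated failure probability. ∎

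For fixed $\beta\in(0,1)$, Theorems 1 and 4 show that the margin needed for failure probability $e^{-k}$ is $\Theta(\Delta_k)$, in the worst case over periods and LC tasks. Taking $k$ large shows that deterministic schedulers can fail at margin $\min\{1-U_H,\ gU_H/216\}$, however small the HC tasks are.

**Corollary 1.** Let $K\ge\max\{20,\ln n\}$, and let all HC periods equal $1$. If a scheduler satisfies claims 1 and 2 of Theorem 3 with error $\epsilon$ and probability $e^{-K}$, then $\epsilon\ge\Delta_K/12960$.

*Proof.* Use the HC jobs above with $\beta=1/2$, $g=1/6$ and $k=K/2-8$. Then $k\ge2$ and $\Delta_k\ge\Delta_K/10$. Let $Z$ be the measure of the times in $[0,1]$ with $h(t)>U(t)+\epsilon$. Claim 2 gives $\mathbb EZ\le e^{-K}$.

When $S_n\le0$, we have $A(t)\le(U_H/2+\epsilon)t+U_HZ$. Claim 1 gives $U_H-R(t)\le(U_H+\epsilon)(1-t)$. Hence $\Phi\le\epsilon+U_HZ$.

Suppose $\epsilon<\Delta_k/1296$. Then (11) and Lemma 1(d) force $Z>1/(2592\sqrt n)$. This gives $\mathbb EZ>e^{-k}/(2592\sqrt n)>e^{-K}$, a contradiction. ∎

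In this range, Theorem 3 is therefore optimal up to a factor $O(\sqrt{\ln n})$.

### B. Probability of mode-switch

Suppose the HC tasks have equal utilizations and independent execution times. Suppose also that their mean utilizations total at most $\beta U_H$, and that the margin is $\varepsilon>0$. Take $k=n\varepsilon^2/(c_1U_H)^2$, with $n$ large enough that $k\ge2$. By Theorem 2, for any fixed release pattern, each LC job is degraded with probability at most

$$6\exp\!\left(-\frac{n\varepsilon^2}{c_1^2U_H^2}\right).$$

With static budgets, the probability of *avoiding* a switch decays exponentially in $n$ [1]. Here the probability of degradation decays exponentially, throughout the interior of region (2).

### C. Speedup

Suppose (2) holds at unit speed. Increasing the speed divides all utilizations, and also $\Delta_k$, by the same factor. So (6) holds at speed

$$1+c_1\Delta_k\ \le\ 1+c_1\sqrt{k\max_{i\le n}u_i}.$$

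For fixed $k$, this tends to $1$ as the HC tasks become small. The LC tasks may have any size.

## VII. Conclusion

For many small HC tasks, random virtual deadlines bring both service levels of the dynamic model close to their clairvoyant limits. HC deadlines and the minimum LC service remain certain, and only full LC service is probabilistic. For fixed $\beta\in(0,1)$, the worst-case cost is a margin of order $\Delta_k$, for every vector of HC utilizations. At a further factor $O(\sqrt{\ln n})$, and for $k\ge\ln n$, the scheduler can follow the actual utilization without any budget.

The constants are not optimized, and test (1) may be preferable for small task sets. We leave open whether the factor $\sqrt{\ln n}$ is necessary, and what holds for constrained deadlines or more criticality levels.

## Appendix: Proofs

We use $e^w-1\le w/(1-w)$ for $0\le w<1$, and $1-e^{-w}\ge w/(1+w)$ for $w\ge0$. We also use these standard inequalities [21]–[23].

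- **Ville.** A nonnegative supermartingale with initial mean at most $1$ ever reaches $e^k$ with probability at most $e^{-k}$.
- **Kolmogorov.** A mean-zero martingale satisfies $\Pr[\max_{m\le n}|M_m|\ge a]\le\mathbb EM_n^2/a^2$.
- **Hoeffding, maximal form.** For independent centered variables with ranges of lengths $l_j$, some partial sum exceeds $a$ with probability at most $\exp(-2a^2/\sum l_j^2)$.
- **McDiarmid.** The same bound holds for $\Pr[f>\mathbb Ef+a]$ if $f$ has independent arguments and changing argument $j$ changes $f$ by at most $l_j$.
- **Symmetrization.** For independent bounded processes $X_i$ on a countable set and independent uniform signs $\omega_i$, $\ \mathbb E\sup\sum_i(X_i-\mathbb EX_i)\le2\,\mathbb E\sup\sum_i\omega_iX_i$.
- **Dudley.** If $\mathcal A\subset\mathbb R^n$ has Euclidean covering numbers $\mathcal N(r)$, then $\mathbb E\sup_{a\in\mathcal A}\sum_i\omega_ia_i\le C\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr$, for an absolute constant $C$.

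**Lemma 4 (Demand under random deadlines).** There is an absolute constant $c_0>0$ such that the following holds. Let $\lambda,k,T_i>0$, $a_i,\gamma_i\ge0$ and $\theta_i\ge\lambda a_i$. Let $W_i\in(0,1)$ be finitely many independent variables satisfying (7). Then, with probability at least $1-2e^{-k}$,

$$\sup_{\ell>0}\frac1\ell\sum_ia_iT_i\left\lfloor\frac\ell{T_i}+1-W_i\right\rfloor\le\sum_i(1+\gamma_i)a_i+\frac k\lambda+(c_0+\sqrt k)\|a\|_2 .$$

*Proof.* By right-continuity it suffices to consider rational $\ell$. Put $y_i=\ell/T_i$. Task $i$ contributes

$$\frac{a_i\big(\lfloor y_i\rfloor+\mathbf 1[W_i\le\{y_i\}]\big)}{y_i},$$

where $\{y\}$ is the fractional part. For each $\ell$ we separate long and short periods.

*Tasks with $T_i>\ell$.* Let $G_i$ be the distribution function of $W_i$. Put $M_i(\ell)=\mathbf 1[W_i\le y_i]/G_i(y_i)$, with value $0$ when $G_i(y_i)=0$. For $y'<y$ we have $\Pr[W_i\le y'\mid W_i\le y]=G_i(y')/G_i(y)$. So, as $\ell$ decreases, $M_i$ is a nonnegative supermartingale starting at $1$. This is the classical reverse martingale of empirical distribution functions [23].

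Put $h_i=\lambda(1+\gamma_i)a_i$. By independence,

$$Z(\ell)=\prod_i\frac{1+h_iM_i(\ell)}{1+h_i}$$

is also such a supermartingale. Its factors with $T_i\le\ell$ equal $1$.

If $y_i<1$ and $G_i(y_i)>0$, then $y_i>\theta_i$, and (7) gives

$$e^{\lambda a_i/y_i}-1\le\frac{\lambda a_i}{y_i-\theta_i}\le\frac{h_i}{G_i(y_i)}.$$

Hence, almost surely,

$$\exp\Big(\lambda\sum_{T_i>\ell}\frac{a_i\mathbf 1[W_i\le y_i]}{y_i}\Big)\le\prod_{T_i>\ell}\big(1+h_iM_i(\ell)\big)\le Z(\ell)\exp\Big(\sum_{T_i>\ell}h_i\Big).$$

Apply Ville's inequality on increasing finite sets of rationals. Except with probability $e^{-k}$, these tasks contribute at most $\sum_{T_i>\ell}(1+\gamma_i)a_i+k/\lambda$ for all $\ell$.

*Tasks with $T_i\le\ell$.* By (7), each has mean contribution at most $(1+\gamma_i)a_i$. The random part of its contribution is $a_i\varphi_i(\ell)$, where

$$\varphi_i(\ell)=\mathbf 1[y_i\ge1]\,\mathbf 1[W_i\le\{y_i\}]/y_i\in[0,1].$$

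Put $\Xi=\sup_\ell\sum_ia_i(\varphi_i(\ell)-\mathbb E\varphi_i(\ell))$ and $\sigma=\|a\|_2$. We may assume $\sigma>0$.

Fix the $W_i$, and let $\mathcal A$ be the set of vectors $(a_i\varphi_i(\ell))_i$. Its diameter is at most $\sigma$. For an integer $m\ge1$, let $\varphi_i^m=\varphi_i\mathbf 1[y_i<m]$. Then $0\le\varphi_i-\varphi_i^m\le1/m$. The function $\varphi_i^m$ consists of fewer than $m$ bumps of height at most $1$, so its total variation is at most $2m$.

Let $\nu(\ell)$ be the sum over $i$ of $a_i^2$ times the variation of $\varphi_i^m$ on $(0,\ell]$. Then $0\le\nu\le2m\sigma^2$. Since $\varphi_i^m\in[0,1]$,

$$\sum_ia_i^2\big(\varphi_i^m(\ell)-\varphi_i^m(\ell')\big)^2\le|\nu(\ell)-\nu(\ell')|.$$

Cut the range of $\nu$ into $2m^3$ intervals of length $\sigma^2/m^2$. This covers $\mathcal A$ by $2m^3$ sets of diameter at most $2\sigma/m$, whatever the periods are.

Dudley's integral is therefore $O(\sigma)$, and symmetrization gives $\mathbb E\Xi\le c_0\sigma$. Changing $W_i$ changes $\Xi$ by at most $a_i$. By McDiarmid's inequality, $\Xi\le(c_0+\sqrt k)\sigma$ except with probability $e^{-k}$. Adding the two bounds proves the lemma. ∎

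**Lemma 5 (Accuracy of the estimate).** In the proof of Theorem 3, fix the job sequence and use the unconditioned draw. Put

$$q_i(z)=\frac{F_i(z)}{F_i(z)+2\theta_i},\qquad\tilde U(t)=\sum_{\text{light }j:\ r_j\le t<d_j}x_j\,q_i(z_j(t)).$$

For each fixed $t$ and $\ell>0$, each of these events has probability at most $e^{-7k}$:

- (a) $\hat U(t)>U(t)+7\eta$;
- (b) $\hat U(t)<\tilde U(t)-7\eta$;
- (c) $D(t-\ell,t)>\int_{t-\ell}^t\tilde U+21\eta\ell$.

*Proof.* The terms of $\hat U(t)$ belong to different tasks, so they are independent. Consider one with $F=F_i(z_j(t))>0$. Multiplied by $\mu$, it equals $w=\mu x_j/(F+\theta_i)$ with probability $F$, and $0$ otherwise. Since $\mu x_j\le\theta_i$,

$$1+F(e^w-1)\le1+\mu x_j,\qquad1-F(1-e^{-w})\le1-\mu x_jq_i(z_j(t)).$$

Thus $\mathbb Ee^{\mu\hat U(t)}\le e^{\mu U(t)}$ and $\mathbb Ee^{-\mu\hat U(t)}\le e^{-\mu\tilde U(t)}$. Markov's inequality and $\mu\eta=k$ give (a) and (b).

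For (c), drop the task index. We first show that

$$\frac{zF(z)}{z-\theta}\le\int_0^z(q+2\gamma)\qquad\text{for }\psi(0)\le z\le1.\tag{12}$$

Let $z=\psi(\xi)$. We have $q+2\gamma\ge(1+\gamma)(q+\theta)$, and $q(\psi(w))+\theta\ge(w+\theta^2)/(w+2\theta)$. Changing variables through $\psi$ gives

$$\int_0^z(q+2\gamma)\ \ge\int_0^\xi\frac{w+\theta^2}{w+2\theta}\Big(1+\frac{4\theta}{w+\theta^2}\Big)dw\ \ge\ \xi\Big(1+\frac{2\theta}{\xi+2\theta}\Big).$$

Also $z-\theta\ge(\xi+2\theta)/2$, so $z/(z-\theta)\le1+2\theta/(\xi+2\theta)$. Since $F(z)=\xi$, this proves (12) up to $\psi(1)$. Beyond that point its left side decreases and its right side increases.

Now take a light job released in $[t-\ell,t)$. Put $z=\min\{1,z_j(t)\}$ and $w=\mu e_j/\ell$. We claim that

$$\mathbb E\exp\big(w\,\mathbf 1[V_i\le z]\big)\le\exp\Big(w\int_0^z(q_i+2\gamma_i)\Big).$$

If $z=1$, the integral is at least $1$ by (12), which suffices. If $F_i(z)=0$, the left side is $1$. Otherwise $w\le\theta_i/z<1$, so the left side is at most $1+wzF_i(z)/(z-\theta_i)$, and (12) applies.

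Each task has at most one job whose indicator is random, so these bounds multiply. By (9), the exponents sum to at most $(\mu/\ell)\big(\int_{t-\ell}^t\tilde U+14\eta\ell\big)$. Markov's inequality gives (c). ∎

**Lemma 6 (Adaptively ordered walk).** Let $k\ge2$, and let $\omega_1,\dots,\omega_n$ be independent uniform signs. Let $\pi$ be a permutation in which each $\pi(m)$ is determined by $\omega_{\pi(1)},\dots,\omega_{\pi(m-1)}$. Put $S_m=\sum_{l\le m}\omega_{\pi(l)}u_{\pi(l)}$. Then (11) holds with probability greater than $e^{-k}$.

*Proof.* *Case $k\le81$.* Put $\sigma=\|u\|_2$ and $a=\sigma/12$. Lemma 1(b) gives $a\ge\Delta/108$. Stop the martingale $Y_m=a-S_m$ at the first $m\ge0$ for which one of the following holds:

$$Y_m\ge\sigma,\qquad m=n,\qquad u_{\pi(m+1)}\ge Y_m .$$

Each step taken is smaller than the current value. So the stopped value $Y$ lies in $(0,2\sigma)$, and $\mathbb EY=a$.

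The first stopping condition has probability at most $a/\sigma=1/12$. The expected sum of squared steps is at most $\mathbb EY^2\le2\sigma a=\sigma^2/6$, so the second has probability at most $1/6$. The third therefore has probability at least $3/4$, and it means $S_m+u_{\pi(m+1)}\ge a$. By symmetry, $\Pr[S_n\le0]\ge1/2$. Hence (11) has probability at least $1/4>e^{-k}$.

*Case $k>81$.* Let $\lambda'$ and $\Delta'$ be the values from Definition 3 for $k'=k-2$. Then $\Delta'\ge\Delta/2$. Put $\delta_i=\min\{1,\lambda'u_i\}$, so that

$$\sum_i\delta_iu_i=\Delta',\qquad\sum_i\delta_i^2\le k'.$$

Let $m^*$ be the first $m$ with $\sum_{l\le m}\delta_{\pi(l)}u_{\pi(l)}>\Delta'/3$. Whether $m\ge m^*$ is known before the $m$-th sign is revealed. We can therefore define a measure $Q$ under which that sign has conditional mean $+\delta_{\pi(m)}$ for $m<m^*$, and $-\delta_{\pi(m)}$ for $m\ge m^*$.

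Under $Q$, the walk minus its accumulated conditional means is a martingale. By Lemma 1(a), its final variance is $\sum_iu_i^2(1-\delta_i^2)\le\Delta'^2/k'$. By Kolmogorov's inequality, it stays within $\pm\Delta'/6$ with probability at least $1-36/k'\ge1/2$. In that event,

$$S_{m^*-1}+u_{\pi(m^*)}\ge\frac{\Delta'}3-\frac{\Delta'}6\ge\frac\Delta{108},\qquad S_n\le\frac{\Delta'}3-\frac{2\Delta'}3+\frac{\Delta'}6<0 .$$

So the event $E$ in (11) has $Q(E)\ge1/2$.

The likelihood ratio of $Q$ to the uniform measure is $L=\prod_m(1\pm\delta_{\pi(m)}\omega_{\pi(m)})$. Under the uniform measure, the square of its $m$-th factor has conditional mean $1+\delta_{\pi(m)}^2$. Every index occurs exactly once, so $\mathbb EL^2=\prod_i(1+\delta_i^2)\le e^{k'}$. By Cauchy–Schwarz,

$$\Pr[E]\ \ge\ \frac{Q(E)^2}{\mathbb EL^2}\ \ge\ \frac{e^{-k'}}4\ >\ e^{-k}.\qquad∎$$
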